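# Best possible accuracy of binned kernel functional approximations on fine grids

Claude

*Autonomous unpublished manuscript*

**Abstract**

The kernel functional estimators used in bandwidth selection are usually computed from binned data. González-Manteiga, Sánchez-Sellero and Wand (1996) found the leading term of the mean squared error of simple and linear binning, with the sample size and kernel held fixed. We bound from below the error of every convolution scheme that uses $p$ grid points per direction, whatever its weights and grid kernel, in any dimension. The bound holds for smooth, rapidly decreasing kernels and bounded continuous densities, when the binwidths are comparable and both the bandwidth and the ratio of binwidth to bandwidth tend to zero. An explicit scheme attains the bound, constant included, for sufficiently smooth densities in a range of bandwidths that covers plug-in estimation of functionals of order four or more. Its error is expanded uniformly in the sample size and bandwidth. For normal kernel derivatives and $p\ge2$, the optimal constant is smaller than that given by the optimal fixed-shape weights of approximation theory, by a factor growing exponentially in $p$.

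*Keywords:* Bandwidth selection; Binned kernel estimator; Density functional; Legendre polynomial; Lower bound

## 1. Introduction

### 1.1. Motivation

Consider the estimation of $\int f^{(4)}f$ for a smooth univariate density $f$, the central step in the bandwidth selector of Sheather and Jones (1991). The estimator is a double sum over $n$ observations, with a normal kernel and a bandwidth $h$ of order $n^{-1/7}$. Suppose that it is computed by linear binning with binwidth $\delta=n^{-a}$, where $1/7<a<5/28$. Although the bins are much narrower than the kernel, the mean squared binning error is then of larger order than the variance of the estimator (Section 2.2).

This loss can be avoided. On the same grid, with two counts updated per observation and one convolution, the ratio of the binning error to the variance can be made asymptotic to $(\delta/h)^4/80$. We show that no choice of the two weights and of the grid kernel improves on the constant $1/80$.

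The aim of this paper is to find the corresponding limit for any dimension and any number of grid points per direction. Theorem 1 of González-Manteiga et al. (1996) evaluates two particular rules, for a fixed sample size and kernel. Our main theorem optimises over all rules, and lets the bandwidth shrink with the sample size as it does in applications. We also recover their two expansions as special cases of a general formula.

Linear binning is due to Jones and Lotwick (1983), and its multivariate use for functionals to Wand (1994). Hall and Wand (1996) and Holmström (2000) studied more general binning rules for density estimators. The closest work on optimal rules lies outside statistics, and our construction takes three ingredients from it:

- division of the kernel's transform by that of the weights, as in particle-mesh methods (Hockney and Eastwood, 1988; see also Jones and Lotwick, 1984);
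- subtraction of a constant for the interaction of each point with itself, as in Ballenegger et al. (2008), who optimised the grid kernel for given weights and uniformly distributed charges;
- the "O-MOMS" weights of Blu et al. (2001), which minimise the asymptotic approximation constant among weights of fixed shape, maximal order and minimal support.

Predescu et al. (2020) derived asymptotically optimal spline weights for various supports. Jacob (2009) and Jiang et al. (2026) tuned weights numerically to a given spectrum or kernel. Constants built from orthogonal polynomials, like ours, also arise for kernel matrices in the flat limit (Barthelmé and Usevich, 2021). To our knowledge, the lower bound over all weights and grid kernels is new, as is the closed-form, kernel-dependent modification of the O-MOMS weights that attains it.

Section 2 states the results, Section 3 evaluates the constants and the resulting grid sizes, and Section 4 concludes. Proofs are in the appendices.

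### 1.2. Notation

Vectors are multiplied entrywise, $\|\cdot\|$ is the Euclidean norm and $e_j$ is the $j$th unit vector. For a multi-index $r$, $|r|$ is its order and $g^{(r)}$ the corresponding partial derivative of $g$. A polynomial $q$ defines a differential operator $q(\partial)$. We write $R(g)=\int g^2$, $\widehat g(\xi)=\int g(x)e^{-\mathrm i\xi\cdot x}dx$ and $(a)_k=a(a+1)\cdots(a+k-1)$. The Legendre polynomials on $[0,1]$ are normalised by

$$P_k(t)=\frac1{(2k)!}\frac{d^k}{dt^k}(t^2-t)^k,\qquad \gamma_k=\int_0^1P_k^2=\frac{(k!)^2}{(2k)!\,(2k+1)!}.$$

Thus $P_k$ has leading coefficient $1/k!$, $\gamma_1=1/12$ and $\gamma_2=1/720$.

## 2. Main results

### 2.1. General kernels

Let $X_1,\dots,X_n$, $n\ge2$, be a random sample from a density $f$ on $\mathbb R^d$. For an even function $L$, put

$$\hat\theta=n^{-2}\sum_{i=1}^n\sum_{i'=1}^nL(X_i-X_{i'}).$$

Let $\delta=(\delta_1,\dots,\delta_d)$ be the binwidths and $\bar\delta=\max_j\delta_j$. Each point can be written as $x=\delta(\ell+u)$, where $\ell\in\mathbb Z^d$ labels its cell and $u\in[0,1)^d$ is its position in the cell. Nothing below depends on where the origin of the grid is placed.

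Fix $p\ge1$ and let $S=\{0,\dots,p-1\}^d$. A *scheme of width $p$* consists of bounded measurable real weights $w_k$, $k\in S$, a bounded real sequence $\kappa$ and a constant $b$. An observation at $\delta(\ell+u)$ adds $w_k(u)$ to the count $c_{\ell+k}$, and $\hat\theta$ is approximated by

$$\tilde\theta=n^{-2}\sum_\ell\sum_{\ell'}\kappa_{\ell-\ell'}c_\ell c_{\ell'}-b. \tag{2.1}$$

The weights need not be positive, sum to one or have product form. Simple and linear binning have widths 1 and 2, with $\kappa_\ell=L(\delta\ell)$ and $b=0$.

We also consider *unstructured schemes of size $N$*. Here each cell has its own set of at most $N$ counts and its own weights, and an arbitrary matrix $\kappa_{\ell\ell'}$ replaces $\kappa_{\ell-\ell'}$. The weights and entries of any one scheme are bounded. In both classes a scheme may depend on $n$, $\delta$, $L$ and even $f$.

We use two conditions.

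**(A1)** $L=h^{-d}K(\cdot/h)$, where $K\ne0$ is a fixed real, even Schwartz function, and $\widehat K(\xi)=O(\|\xi\|^m)$ as $\xi\to0$ for an integer $m\ge0$.

**(A2)** The density $f$ and its partial derivatives up to order $s$ are continuous, bounded and integrable, where $s\ge\max(m,1)$.

Multiplying $L$ by a scalar only rescales the errors, so (A1) covers the derivative kernels of plug-in rules. Put $\rho=\delta/h$ and $\bar\rho=\bar\delta/h$. Let $\mathcal Q$ be the space of real polynomials of degree at most $p-1$ in each variable, and define

$$\Lambda_j=\min_{q\in\mathcal Q}R\{K^{(pe_j)}-q(\partial)K\},\qquad V=\frac{4\gamma_p(n-1)R(f)}{n^3h^d}\sum_{j=1}^d\rho_j^{2p}\Lambda_j. \tag{2.2}$$

The derivatives of $K$ are linearly independent, because $\widehat K\neq0$ on an open set. Hence $\Lambda_j>0$.

**Theorem 1.** *Assume (A1), and let $f$ be bounded and continuous. Consider any sequence of $(n,h,\delta)$ with $h\to0$, $\bar\rho\to0$ and the ratios $\delta_i/\delta_j$ bounded.*

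*(a) Every sequence of schemes of width $p$ satisfies*

$$E\{(\tilde\theta-\hat\theta)^2\}\ge\{1+o(1)\}V.$$

*(b) The same bound holds for unstructured schemes of size $N\le\binom{p+d-1}{d}$. If only $N<\binom{p+d}{d}$, then $\liminf E\{(\tilde\theta-\hat\theta)^2\}/V>0$.*

*(c) Suppose also that (A2) holds with $s\ge m+d/2$, and that*

$$nh^d\to\infty,\qquad nh^{d+2m}\to0. \tag{2.3}$$

*Then the Legendre scheme defined below, with $q_j$ the minimiser in (2.2), satisfies*

$$E\{(\tilde\theta-\hat\theta)^2\}=\{1+o(1)\}V.$$

*This scheme has width $p$ and does not depend on $f$.*

Under the conditions of (c), therefore, $V$ is asymptotically the least possible error, and knowledge of $f$ does not reduce it. There is no restriction on how quickly or slowly $\bar\rho$ tends to zero. For $d=1$, part (b) allows $N=p$, so nothing is gained by giving up the convolution structure either.

Condition (2.3) holds for plug-in estimators with $m\ge4$ and $h\asymp n^{-1/(m+d+2)}$. It also holds for the kernels of biased cross-validation, where $m=4$ and $h\asymp n^{-1/(d+4)}$.

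We now construct the scheme. Let $\lambda_0,\dots,\lambda_{p-1}$ be the Lagrange polynomials for the nodes $0,\dots,p-1$. Then

$$\sum_k\lambda_k(t)e^{kz}=e^{tz}-\binom tpz^p+O(z^{p+1}),$$

with a remainder that is entire in $(t,z)$. The polynomial $\binom tp$ and its derivatives form a basis of the polynomials of degree at most $p$, and $\binom tp$ has the same leading coefficient as $P_p$. So there is a unique polynomial $A$ of degree at most $p$ with $A(d/dt)\binom tp=P_p(t)$, and $A(0)=1$. The functions $v_k=A(d/dt)\lambda_k$ satisfy

$$\sum_{k=0}^{p-1}v_k(t)e^{(k-t)z}=A(z)-P_p(t)z^p+O(z^{p+1}). \tag{2.4}$$

These are the weights of Blu et al. (2001). For $p=1,2$ they are those of simple and linear binning.

Given $q_1,\dots,q_d\in\mathcal Q$, define $w_k$ by equating coefficients in

$$\sum_{k\in S}w_k(u)\zeta^k=\prod_{j=1}^d\sum_{k=0}^{p-1}v_k(u_j)\zeta_j^k+\sum_{j=1}^d\rho_j^pP_p(u_j)\,q_j\Big(\frac{\zeta_1-1}{\rho_1},\dots,\frac{\zeta_d-1}{\rho_d}\Big). \tag{2.5}$$

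The last sum adapts the weights to the kernel without widening their support. Put

$$Z(u,\xi)=\sum_{k\in S}w_k(u)e^{\mathrm i\xi\cdot\rho(k-u)},\qquad \mu(\xi)=\int_{[0,1)^d}Z(u,\xi)\,du.$$

Fix $\eta\in(0,1)$, and let $\Omega$ be the set of $\xi$ with $\max_j|\rho_j\xi_j|<\pi$ and $|\mu(\xi)|\ge\eta$. The *Legendre scheme* has the weights (2.5) and

$$\kappa_\ell=\frac1{(2\pi h)^d}\int_\Omega\frac{\widehat K(\xi)}{|\mu(\xi)|^2}e^{\mathrm i\xi\cdot\rho\ell}d\xi,\qquad nb=\sum_{k,k'\in S}\kappa_{k-k'}\int_{[0,1)^d}w_kw_{k'}-L(0). \tag{2.6}$$

Part (c) is a consequence of the next result, which holds for all sample sizes and bandwidths at once. Write

$$K_j=K^{(pe_j)}-q_j(\partial)K,\qquad L_j=h^{-d}K_j(\cdot/h),\qquad F_j(x)=n^{-1}\sum_iL_j(x-X_i).$$

**Theorem 2.** *Assume (A1) and (A2), fix any $q_1,\dots,q_d\in\mathcal Q$, and put $\Theta=n^{-1}h^{-d}+h^m$. Uniformly in $n\ge2$, $0<h\le1$ and sufficiently small $\bar\rho$, the Legendre scheme satisfies*

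$$E\{(\tilde\theta-\hat\theta)^2\}=\frac{4\gamma_p}n\sum_{j=1}^d\rho_j^{2p}E\{F_j(X_1)^2\}+O\Big\{\bar\rho^{2p+1}\Big(\frac1{n^2h^d}+\frac{\Theta^2}n\Big)+\bar\rho^{2p}\bar\delta^{2s}\Theta^2\Big\}.$$

For a direct comparison with González-Manteiga et al. (1996) we also treat their setting, where $n$ and $L$ are fixed. Much less smoothness is then needed, and the proof follows their approach.

**Theorem 3.** *Let $n$ and $L$ be fixed, let $L$ have bounded continuous partial derivatives of order $p$, and let $f$ be any density. Take finitely many bounded measurable functions $\tilde v_k$ on $[0,1)$ with*

$$\sum_k\tilde v_k(t)e^{(k-t)z}=1+\beta(t)z^p+O(z^{p+1}).$$

*Let $\tau$ and $\sigma^2$ be the mean and variance of $\beta$ under the uniform distribution. In (2.1) use the weights $\prod_j\tilde v_{k_j}(u_j)$, with $\kappa_\ell=L(\delta\ell)$ and $b=0$. Put $H_j(x)=n^{-1}\sum_iL^{(pe_j)}(x-X_i)$. Then, as $\bar\delta\to0$,*

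$$E\{(\tilde\theta-\hat\theta)^2\}=\frac{4\sigma^2}n\sum_j\delta_j^{2p}E\{H_j(X_1)^2\}+4\tau^2E\Big[\Big\{\frac1n\sum_{i,j}\delta_j^pH_j(X_i)\Big\}^2\Big]+o(\bar\delta^{2p}).$$

*Moreover, the values $\tau=0$ and $\sigma^2=\gamma_p$ are achieved by a scheme of width $p$.*

For simple binning, $\sigma^2=1/12$, and the second term vanishes because $L^{(e_j)}$ is odd. For linear binning, $\beta(t)=t(1-t)/2$, $\sigma^2=1/720$ and $\tau=1/12$. Expanding the squares gives the two formulas of González-Manteiga et al. (1996). The last assertion removes the second term of the linear binning formula without changing the counts. This is the only part of that formula which need not tend to zero as $n\to\infty$.

### 2.2. Normal kernels

Let $\phi$ be the standard $d$-variate normal density and let $K=\phi^{(r)}$, with $m=|r|$ even. Appendix D shows that

$$\frac{\Lambda_j}{R(K)}=\lfloor p/2\rfloor!\,(r_j+\tfrac12)_{\lceil p/2\rceil},\qquad \frac{R(K^{(pe_j)})}{R(K)}=(r_j+\tfrac12)_p. \tag{2.7}$$

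The second quantity takes the place of the first when $q_j=0$, that is, when the O-MOMS weights are used with the corrections (2.6). Adapting the weights therefore divides the $j$th term of the error by

$$\binom{p+r_j-\frac12}{\lfloor p/2\rfloor}.$$

This factor exceeds 1 for $p\ge2$ and grows like $2^p/\sqrt p$.

For $d=1$ and $p=2$ the optimal weights are

$$w_0(u)=1-u-\tfrac12(r+\tfrac12)\rho^2(u^2-u+\tfrac16),\qquad w_1(u)=u.$$

Under the conditions of Theorem 1(c), $\operatorname{Var}\hat\theta\sim2n^{-2}h^{-d}R(f)R(K)$. The least possible relative error is then

$$\frac{E\{(\tilde\theta-\hat\theta)^2\}}{\operatorname{Var}\hat\theta}\sim2\gamma_p\lfloor p/2\rfloor!\sum_{j=1}^d(r_j+\tfrac12)_{\lceil p/2\rceil}\Big(\frac{\delta_j}h\Big)^{2p}, \tag{2.8}$$

which does not involve $f$. The classical rules fall short of this by more than a constant.

**Proposition 1.** *Let $K=\phi^{(r)}$, where all $r_j$ are even and $m=|r|\ge2$, and assume (A2). Suppose that $h\to0$ and $\bar\rho=O(h^\varepsilon)$ for some $\varepsilon>0$. Then for some $c>0$, simple and linear binning eventually satisfy $E\{(\tilde\theta-\hat\theta)^2\}\ge c\,\bar\delta^4h^{2m}$.*

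For $m\ge4$ and $h\asymp n^{-1/(m+d+2)}$, their relative error is thus at least of order $\bar\rho^4h^{-d}$. The optimum for $p=2$ is of order $\bar\rho^4$. The case $d=1$, $m=4$ is the example of Section 1.1.

## 3. Numerical results

Take $d=1$ and $r=4$, and assume the conditions of Theorem 1(c). The relative error of a Legendre scheme is asymptotic to $C_p(\delta/h)^{2p}$. Table 1 gives $C_p$, evaluated from (2.7).

**Table 1.** Constants $C_p$ for estimation of $\int f^{(4)}f$ with the normal kernel

| Width $p$ | O-MOMS weights with (2.6) | Optimal | Ratio |
|---|---|---|---|
| 1 | $7.50\times10^{-1}$ | $7.50\times10^{-1}$ | 1 |
| 2 | $6.88\times10^{-2}$ | $1.25\times10^{-2}$ | 5.5 |
| 3 | $3.19\times10^{-3}$ | $4.91\times10^{-4}$ | 6.5 |
| 4 | $9.50\times10^{-5}$ | $3.90\times10^{-6}$ | 24.4 |
| 5 | $2.04\times10^{-6}$ | $6.40\times10^{-8}$ | 31.9 |
| 6 | $3.39\times10^{-8}$ | $3.36\times10^{-10}$ | 100.9 |

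The optimal constants determine minimum grid sizes. Suppose that the relative error must be at most $\alpha$, where $\alpha\to0$ as $n\to\infty$. Among grids with $\delta/h\to0$, the least number of points per unit length for which some scheme of width $p$ meets this requirement is

$$\{1+o(1)\}\,h^{-1}(C_p/\alpha)^{1/(2p)}.$$

These are asymptotic statements, and the table should not be relied on when $\delta$ is comparable with $h$.

## 4. Conclusions

Under the conditions of Theorem 1(c), the best accuracy of a binned functional is given by a Legendre constant and a least-squares problem involving only the kernel. An explicit scheme attains it with the same grid, number of updates and convolution as any other scheme of that width. The optimal weights depend on $h$. However, storing the counts from the first term of (2.5) and the cell totals of each $P_p(u_j)$ allows $h$ to be changed without returning to the data.

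Two restrictions remain. Attainment is proved only under (2.3), which excludes kernels with nonzero integral, such as that of the least-squares cross-validation criterion. Theorem 1(a) and (b) and Theorem 2 do cover those kernels. Also, for $d\ge2$ and $p\ge2$ the constant is shown to be sharp among schemes of the form (2.1), and not among all unstructured schemes of size $p^d$.

## Appendix A. Proof of Theorem 1

We may symmetrise $\kappa$. Then $\tilde\theta+b=n^{-2}\sum_{i,i'}\tilde L(X_i,X_{i'})$ for a bounded symmetric function $\tilde L$. For a scheme of width $p$, with $x=\delta(\ell+u)$ and $y=\delta(\ell'+u')$,

$$\tilde L(x,y)=\sum_{k,k'\in S}w_k(u)w_{k'}(u')\kappa_{\ell+k-\ell'-k'}.$$

Put

$$D(x,y)=\tilde L(x,y)-L(x-y),\qquad D_0(x)=D(x,x),\qquad D_1(x)=ED(x,X_1),$$

and let $\bar D(x,y)=D(x,y)-D_1(x)-D_1(y)+ED_1(X_1)$. The decomposition of Hoeffding (1948) gives

$$\operatorname{Var}(\tilde\theta-\hat\theta)=n^{-3}\operatorname{Var}\{D_0(X_1)+2(n-1)D_1(X_1)\}+2(n-1)n^{-3}E\{\bar D(X_1,X_2)^2\}. \tag{A.1}$$

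**Reduction.** Let $\mathcal E=h^d\bar\rho^{-2p}E\{\bar D(X_1,X_2)^2\}$. For the bound $\{1+o(1)\}V$ we may pass to subsequences, and may assume that $\mathcal E$ is bounded, since (A.1) gives the result when $\mathcal E\to\infty$.

Let $f_\ell$ be the infimum of $f$ on cell $\ell$, and put $\Delta=\prod_j\delta_j$ and $\varrho=\prod_j\rho_j$. For a multi-index $\alpha$ with $|\alpha|\le p$, define

$$\psi_\alpha(u)=\prod_j\frac{P_{\alpha_j}(u_j)}{\gamma_{\alpha_j}\rho_j^{\alpha_j}},\qquad \bar D_\alpha(\ell,\ell')=h^d\iint\psi_\alpha(u)\bar D\{\delta(\ell+u),\delta(\ell'+u')\}\,du\,du',$$

$$N_\alpha=\Delta\varrho\sum_{\ell,\ell'}f_\ell f_{\ell'}\bar D_\alpha(\ell,\ell')^2.$$

By the Cauchy–Schwarz inequality on each pair of cells, and the comparability of the $\rho_j$,

$$N_\alpha\le C\bar\rho^{2p-2|\alpha|}\mathcal E. \tag{A.2}$$

In particular $N_\alpha\to0$ for $|\alpha|<p$. The $2d$ functions $P_p(u_j)$, $P_p(u'_j)$ are orthogonal, so Bessel's inequality and the symmetry of $\bar D$ give

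$$\mathcal E\ge2\gamma_p\sum_j(\rho_j/\bar\rho)^{2p}N_{pe_j}.$$

In view of (A.1), it suffices to show for each $j$ that, along a further subsequence,

$$\liminf N_{pe_j}\ge R(f)\Lambda_j. \tag{A.3}$$

Since $\int\psi_\alpha=0$ for $\alpha\ne0$, we can write

$$\bar D_\alpha(\ell,\ell')=G_\alpha(\ell,\ell')-Y_\alpha(\ell-\ell')-a_\alpha(\ell)-1_{\{\alpha=0\}}a_0(\ell'). \tag{A.4}$$

Here $G_\alpha$ comes from $\tilde L$, the $a_\alpha$ are bounded sequences, and

$$Y_\alpha(k)=\iint\psi_\alpha(u)K\{\rho(k+u-u')\}\,du\,du'.$$

Integration by parts, using the definition of $P_k$, shows that $Y_\alpha(k)$ is an average of $K^{(\alpha)}\{\rho(k+u-u')\}$ with respect to a probability density in $(u,u')$.

Identify a sequence indexed by $k$ with the step function taking its $k$th value on $\rho(k+[0,1)^d)$. Then $Y_\alpha\to K^{(\alpha)}$ uniformly, under a fixed rapidly decreasing envelope.

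**Part (a).** Put $G(k)=h^d\sum_{k'}\kappa_{k-k'}\int w_{k'}$ and $\nabla_jg=\{g(\cdot+\rho_je_j)-g\}/\rho_j$. Then

$$G_\alpha(\ell,\ell')=\sum_{k\in S}\Big(\int\psi_\alpha w_k\Big)G(\ell-\ell'+k)=\{\pi_\alpha(\nabla)G\}(\ell-\ell')$$

for some $\pi_\alpha\in\mathcal Q$, which varies along the sequence. Write $E_\alpha=\pi_\alpha(\nabla)G-Y_\alpha$.

Let $B=\{k:\|\rho k\|\le h^{-1/2}\}$, identified with the corresponding union of cells. This set eventually contains every bounded set, while $\|\delta k\|\le h^{1/2}$ for $k\in B$. Continuity of $f$ and Fatou's lemma give

$$\liminf\Delta\sum_\ell f_\ell\min_{k\in B}f_{\ell-k}\ge R(f).$$

For $\alpha\ne0$, keep only the terms of $N_\alpha$ with $\ell-\ell'\in B$. By (A.4),

$$N_\alpha\ge\{R(f)-o(1)\}\min_{c\in\mathbb R}\int_B(E_\alpha-c)^2. \tag{A.5}$$

For $\alpha=0$, let $\nu=\lfloor1/\rho_1\rfloor e_1$ and $Tg=g(\cdot+\rho\nu)-g$. The difference $\bar D_0(\ell+\nu,\ell')-\bar D_0(\ell,\ell')$ equals $(TE_0)(\ell-\ell')$ plus a function of $\ell$ alone. The same argument, with $\min(f_\ell,f_{\ell+\nu})$ in place of $f_\ell$, gives

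$$4N_0\ge\{R(f)-o(1)\}\min_{c\in\mathbb R}\int_B(TE_0-c)^2. \tag{A.6}$$

Let $T_0g=g(\cdot+e_1)-g$, $G^*=T^2G$ and $K^*=T_0^2K$. The operator $T$ annihilates constants, and $\rho\nu\to e_1$. Hence (A.2), (A.5) and (A.6) imply

$$\pi_\alpha(\nabla)G^*\to K^{*(\alpha)}\quad\text{in }L^2_{\rm loc},\qquad|\alpha|<p.$$

For $\alpha=pe_j$, take the minimising $c$ in (A.5). The functions $(E_\alpha-c)1_B$ are bounded in $L^2(\mathbb R^d)$, so a subsequence converges weakly to some $H$. Then $\liminf N_{pe_j}\ge R(f)R(H)$, and

$$\pi_{pe_j}(\nabla)G^*\to T_0^2\{K^{(pe_j)}+H\}$$

as distributions. By Lemma 1 below, this limit equals $T_0^2q(\partial)K$ for some $q\in\mathcal Q$. Taking Fourier transforms shows that $T_0$ is injective on $L^2$. So $H=q(\partial)K-K^{(pe_j)}$ and $R(H)\ge\Lambda_j$, which proves (A.3).

**Part (b).** Let $\mathcal H$ be the Hilbert space of sequences with inner product $\langle g,g'\rangle=\varrho\sum_{\ell'}f_{\ell'}g(\ell')g'(\ell')$. Cell $\ell$ uses at most $N$ counts. Hence all the sequences $G_\alpha(\ell,\cdot)$ lie in one subspace $W_\ell$ of dimension at most $N$.

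Let $\Pi$ be the projection onto the orthogonal complement of the span of $1$ and $a_0$. For $x$ in cell $\ell=\ell(x)$, put $y_\alpha(x)=\Pi Y_\alpha(\ell-\cdot)$. By (A.4),

$$N_\alpha\ge\int f_{\ell(x)}\operatorname{dist}^2\{y_\alpha(x),\Pi W_{\ell(x)}\}\,dx. \tag{A.7}$$

For each $x$, dominated convergence gives

$$\langle Y_\alpha(\ell-\cdot),Y_{\alpha'}(\ell-\cdot)\rangle\to f(x)\int K^{(\alpha)}K^{(\alpha')}. \tag{A.8}$$

For any unit vector $g\in\mathcal H$, Young's inequality gives

$$\Delta\sum_\ell\langle g,Y_\alpha(\ell-\cdot)\rangle^2\le\Delta\Big(\varrho\sum_k|Y_\alpha(k)|\Big)^2\sum_{\ell'}f_{\ell'}^2g(\ell')^2\le Ch^d.$$

Apply this to an orthonormal basis of the span of $1$ and $a_0$. It follows that, along a subsequence and for almost every $x$, the Gram matrix of the $y_\alpha(x)$ has the limit in (A.8). This limit is nonsingular when $f(x)>0$.

By (A.2) and (A.7), we may also assume that the distances with $|\alpha|<p$ tend to zero for almost every such $x$. There are $\binom{p+d-1}d$ of these indices, and the projections of the corresponding $y_\alpha(x)$ onto $\Pi W_{\ell(x)}$ are eventually linearly independent.

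If $N\le\binom{p+d-1}d$, these projections must span $\Pi W_{\ell(x)}$. Expressing squared distance as a ratio of Gram determinants, we obtain

$$\operatorname{dist}^2\{y_{pe_j}(x),\Pi W_{\ell(x)}\}\to f(x)\min_{\deg q<p}R\{K^{(pe_j)}-q(\partial)K\}\ge f(x)\Lambda_j.$$

Fatou's lemma in (A.7) now gives (A.3).

If the last assertion of (b) failed, then by (A.1) we would have $\mathcal E\to0$ along a subsequence. The distances would then tend to zero for all $|\alpha|\le p$. This would produce $\binom{p+d}d$ independent vectors in $\Pi W_{\ell(x)}$, a contradiction.

**Part (c).** We apply Theorem 2, which is proved independently in Appendix B. By (B.9) and the bounds preceding it,

$$E\{F_j(X_1)^2\}=(n-1)n^{-2}E\{L_j(X_1-X_2)^2\}+O(\Theta^2).$$

Also $h^dE\{L_j(X_1-X_2)^2\}\to R(f)R(K_j)=R(f)\Lambda_j$. Condition (2.3) gives $\Theta^2=o(n^{-1}h^{-d})$. Finally, since $2s\ge2m+d$,

$$n^2h^d\bar\delta^{2s}\Theta^2\le2\bar\rho^{2s}\{1+(nh^{d+2m})^2\}\to0.$$

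Thus the leading term in Theorem 2 is $\{1+o(1)\}V$ and the remainder is $o(V)$. ∎

**Lemma 1.** *Let $K^*\neq0$ be a Schwartz function and let $\bar\rho\to0$. Let $G^*$ be a sequence of locally integrable functions, and let $\pi_\alpha$ and $\pi$ be sequences in $\mathcal Q$. Suppose that, as distributions, $\pi_\alpha(\nabla)G^*\to K^{*(\alpha)}$ for all $|\alpha|<p$, and $\pi(\nabla)G^*\to F$. Then $F=q(\partial)K^*$ for some $q\in\mathcal Q$.*

**Proof.** Eventually $\pi_0\neq0$. Rescale $G^*$ and all the polynomials so that $\pi_0$ has norm one in $\mathcal Q$, and pass to a subsequence with $\pi_0\to\bar\pi_0\ne0$. Difference operators commute, so

$$\pi(\nabla)\{\pi_0(\nabla)G^*\}=\pi_0(\nabla)\{\pi(\nabla)G^*\}\to\bar\pi_0(\partial)F.$$

If $\pi$ were unbounded, division by its norm would give $\bar\pi(\partial)K^*=0$ for some $\bar\pi\ne0$. This is impossible, since $\widehat{K^*}\ne0$ on an open set. So a subsequence of $\pi$ converges to some $\bar\pi\in\mathcal Q$, and

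$$\bar\pi(\partial)K^*=\bar\pi_0(\partial)F. \tag{A.9}$$

The same argument applies with $\pi_{(p-1)e_j}$ in place of $\pi$. It shows that $z_j^{p-1}\bar\pi_0(z)\in\mathcal Q$, so $\bar\pi_0$ does not involve $z_j$. This holds for every $j$. Hence $\bar\pi_0$ is a nonzero constant, and (A.9) is the result. ∎

## Appendix B. Proof of Theorem 2

Write $O_*(t)$ for a quantity bounded by $Ct(1+\|\xi\|)^c$, with $C$ and $c$ independent of $n,h,\delta,u$ and $\xi$. Let $Q_j(z)=z_j^p-q_j(z)$, so that $\widehat{K_j}(\xi)=Q_j(\mathrm i\xi)\widehat K(\xi)$.

Substitute $\zeta_j=e^{\mathrm i\rho_j\xi_j}$ in (2.5), and use (2.4) and $|(\zeta_j-1)/\rho_j-\mathrm i\xi_j|\le\bar\rho\,\xi_j^2$. For $\max_j|\rho_j\xi_j|<\pi$ this gives

$$Z(u,\xi)=\prod_jA(\mathrm i\rho_j\xi_j)-\sum_j\rho_j^pP_p(u_j)Q_j(\mathrm i\xi)+O_*(\bar\rho^{p+1}).$$

Since $\int P_p=0$, we have $\mu=\prod_jA(\mathrm i\rho_j\xi_j)+O_*(\bar\rho^{p+1})=1+O_*(\bar\rho)$. On $\Omega$, therefore, the function $\epsilon=Z/\mu-1$ satisfies

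$$\epsilon(u,\xi)=-\sum_j\rho_j^pP_p(u_j)Q_j(\mathrm i\xi)+O_*(\bar\rho^{p+1}),\qquad\int\epsilon(u,\xi)\,du=0. \tag{B.1}$$

Off $\Omega$, $\|\xi\|$ exceeds a constant times a negative power of $\bar\rho$. So for every $M$,

$$|\widehat K(\xi)|\le C_M\frac{\|\xi\|^m}{(1+\|\xi\|)^M}\ \text{ for all }\xi,\qquad |\widehat K(\xi)|\le C_M\frac{\bar\rho^M\|\xi\|^m}{(1+\|\xi\|)^M}\ \text{ for }\xi\notin\Omega. \tag{B.2}$$

In the second bound $m$ may be replaced by any nonnegative integer. By (A2), $\int(1+\|\omega\|)^{2s}|\widehat f(\omega)|^2d\omega<\infty$.

Put $\Omega_h=\{\omega:h\omega\in\Omega\}$. From (2.6),

$$\tilde L(x,y)=(2\pi)^{-d}\int_{\Omega_h}\widehat K(h\omega)e^{\mathrm i\omega\cdot(x-y)}\{1+\epsilon(u,h\omega)\}\overline{\{1+\epsilon(u',h\omega)\}}\,d\omega. \tag{B.3}$$

The function $L(x-y)$ is the same integral taken over $\mathbb R^d$, with $\epsilon=0$. Define

$$\chi(\omega)=\int\overline{\epsilon(u',h\omega)}f(y)e^{-\mathrm i\omega\cdot y}dy.$$

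By (B.1) and Lemma 2(c) below, with $\xi=h\omega$,

$$|\chi(\omega)|\le O_*(\bar\rho^p)J(\omega),\qquad\int_{\Omega_h}J^2\le C\bar\delta^{2s}. \tag{B.4}$$

**Bias.** Integrating (B.3) gives

$$(2\pi)^dED(X_1,X_2)=\int_{\Omega_h}\widehat K(h\omega)\{2\operatorname{Re}(\widehat f\,\overline\chi)+|\chi|^2\}\,d\omega-\int_{\Omega_h^c}\widehat K(h\omega)|\widehat f|^2d\omega.$$

By (B.2), (B.4) and the Cauchy–Schwarz inequality, the right side is

$$O(\bar\rho^p\bar\delta^sh^m+\bar\rho^{2p}\bar\delta^{2s}+\bar\rho^Mh^{2s})=O(\bar\rho^p\bar\delta^sh^m). \tag{B.5}$$

The function $D_0$ is periodic, is bounded by $C\bar\rho^ph^{-d}$, and has cell average $nb$. Lemma 2(a) gives $ED_0(X_1)-nb=O(\bar\rho^ph^{-d}\bar\delta^s)$. Consequently

$$E(\tilde\theta-\hat\theta)=n^{-1}\{ED_0(X_1)-nb\}+(1-n^{-1})ED(X_1,X_2)=O(\bar\rho^p\bar\delta^s\Theta).$$

Its square is the last remainder term in the theorem.

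**Variance.** Let $g_j=L_j*f$. We claim the following expansions, with remainders measured in $L^2(f)$ or $L^2(f\otimes f)$:

$$D_0(x)=-2\sum_j\rho_j^pP_p(u_j)L_j(0)+O(\bar\rho^{p+1}h^{-d}), \tag{B.6}$$

$$D(x,y)=-\sum_j\rho_j^p\{P_p(u_j)L_j(x-y)+P_p(u_j')L_j(y-x)\}+O(\bar\rho^{p+1}h^{-d/2}), \tag{B.7}$$

$$D_1(x)=-\sum_j\rho_j^pP_p(u_j)g_j(x)+O(\bar\rho^{p+1}h^m). \tag{B.8}$$

Insert (B.1) into (B.3). The remainder consists of an integral over $\Omega_h$ with amplitude $\widehat K(h\omega)O_*(\bar\rho^{p+1})$, together with Fourier integrals of $L$ and the $L_j$ over $\Omega_h^c$. Taking absolute values and using (B.2) gives (B.6).

For (B.7), fix $x$. Apply Lemma 2(b) in $y$ to the first integral and Plancherel's theorem to the others, and use the boundedness of $f$.

For (B.8), first integrate against $f(y)$. The amplitude of $D_1$ on $\Omega_h$ is then $\widehat K(h\omega)\{\epsilon\widehat f+(1+\epsilon)\chi\}$. Lemma 2(b), Plancherel's theorem, (B.2) and (B.4) bound the remainder by $C(\bar\rho^{p+1}h^m+\bar\rho^p\bar\delta^s)$. Since $\bar\delta^s\le\bar\rho h^m$, this proves (B.8).

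By (B.2), $g_j$ and its gradient have $L^2$ norms $O(h^m)$ and $O(h^{m-1})$. Put $\Gamma_j=L_j(0)+(n-1)g_j$. By (A2), the gradients of the following functions have $L^1$ norms of the orders shown:

| Function | $L^1$ norm of gradient |
|---|---|
| $g_jf$ and $g_jg_kf$ | $O(h^{m-1})$ and $O(h^{2m-1})$ |
| $\Gamma_jf$ and $\Gamma_j\Gamma_kf$ | $O(n\Theta/h)$ and $O(n^2\Theta^2/h)$ |
| $L_j(\pm(x-y))f(x)f(y)$ | $O(h^{-1})$ |
| $L_j(\pm(x-y))L_k(\pm(x-y))f(x)f(y)$ | $O(h^{-d-1})$ |

Apply Lemma 2(a) with $t=1$, in dimensions $d$ and $2d$, to the first two moments of the main terms in (B.6)–(B.8). It allows $u$ and $u'$ to be treated as independent uniform vectors, with errors of the orders shown below. Since $E\{\bar D(X_1,X_2)^2\}=\operatorname{Var}D(X_1,X_2)-2\operatorname{Var}D_1(X_1)$, we obtain

$$\operatorname{Var}\{D_0(X_1)+2(n-1)D_1(X_1)\}=4\gamma_p\sum_j\rho_j^{2p}E\{\Gamma_j(X_1)^2\}+O(\bar\rho^{2p+1}n^2\Theta^2),$$

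$$E\{\bar D(X_1,X_2)^2\}=2\gamma_p\sum_j\rho_j^{2p}E\{L_j(X_1-X_2)^2-g_j(X_1)^2\}+O(\bar\rho^{2p+1}h^{-d}).$$

Conditioning on $X_1$ shows that

$$n^2E\{F_j(X_1)^2\}=E\{\Gamma_j(X_1)^2\}+(n-1)E\{L_j(X_1-X_2)^2-g_j(X_1)^2\}. \tag{B.9}$$

Substitution in (A.1) completes the proof. ∎

**Lemma 2.** *Let $u$ denote the position of $x$ in its cell, and let $\mathcal B=\{\omega:\max_j|\delta_j\omega_j|<\pi\}$. Let $\psi$ be bounded and measurable on $[0,1)^d$, with mean $\bar\psi$.*

*(a) If $G$ has integrable derivatives up to order $t\geq1$, then*

$$\Big|\int\{\psi(u)-\bar\psi\}G(x)\,dx\Big|\le C\bar\delta^t\sup|\psi|\sum_{|\alpha|=t}\int|G^{(\alpha)}|.$$

*(b) If $|a(u,\omega)|\le\bar a(\omega)$, then*

$$\int\Big|\int_{\mathcal B}a(u,\omega)e^{\mathrm i\omega\cdot x}d\omega\Big|^2dx\le(2\pi)^d\int_{\mathcal B}\bar a^2.$$

*(c) If $\bar\psi=0$, then $|\int\psi(u)f(x)e^{-\mathrm i\omega\cdot x}dx|\le J(\omega)\sup|\psi|$, where*

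$$J(\omega)^2=\sum_{k\ne0}|\widehat f(\omega+2\pi k/\delta)|^2.$$

*Under (A2), $\int_{\mathcal B}J^2\le C\bar\delta^{2s}$.*

**Proof.** Let $G^\#(u)=\Delta\sum_\ell G\{\delta(\ell+u)\}$, a function on the unit torus with mean $\int G$. The integral in (a) equals $\int\psi\,(G^\#-\int G)\,du$. Derivatives of $G^\#$ have mean zero, and its derivative of order $\alpha$ has $L^1$ norm at most $\bar\delta^{|\alpha|}\int|G^{(\alpha)}|$. Applying the $L^1$ Poincaré inequality $t$ times proves (a).

For (b), write the integral over $x$ as $\Delta\int du\sum_\ell$, and apply Parseval's identity on $\mathcal B$ to the sum.

For (c), take $G(x)=f(x)e^{-\mathrm i\omega\cdot x}$. The Fourier coefficients of $G^\#$ are $\widehat f(\omega+2\pi k/\delta)$, so the first bound follows from the Cauchy–Schwarz inequality. Lastly, $\int_{\mathcal B}J^2=\int_{\mathcal B^c}|\widehat f|^2$, and $\|\omega\|\ge\pi/\bar\delta$ on $\mathcal B^c$. ∎

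## Appendix C. Proof of Theorem 3

Here $\tilde L(x,y)$ is a weighted sum of the values $L[x-y+\delta\{(k-u)-(k'-u')\}]$. Expand these to order $p$ about $x-y$. For $0<|\alpha|\le p$, the moment $\sum_kw_k(u)(k-u)^\alpha/\alpha!$ vanishes unless $\alpha=pe_j$, when it equals $\beta(u_j)$. Since $L$ is even,

$$D(x,y)=\sum_j\delta_j^p\{\beta(u_j)L^{(pe_j)}(x-y)+\beta(u'_j)L^{(pe_j)}(y-x)\}+\bar\delta^p\,r_\delta(x,y),$$

where $r_\delta$ is uniformly bounded and tends to zero pointwise. Let $U_i$ be the position of $X_i$ in its cell. By dominated convergence,

$$\tilde\theta-\hat\theta=\frac2n\sum_{i,j}\delta_j^p\beta(U_{ij})H_j(X_i)+o(\bar\delta^p)$$

in mean square.

Lemma 2(a) in dimension $nd$, together with the density of smooth compactly supported functions in $L^1$, shows that $\int\{\psi(u)-\bar\psi\}G\to0$ for every integrable $G$. So in the second moment of the last display, the $U_{ij}$ may be replaced by independent uniform variables, independent of the data, with error $o(\bar\delta^{2p})$. Conditioning on the data gives the stated formula.

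For the last assertion, solve a Vandermonde system to find $a_0,\dots,a_p$ with $\sum_la_le^{lz}=1/A(z)+O(z^{p+1})$. By (2.4), the weights $\tilde v_k=\sum_la_lv_{k-l}$ have $\beta=-P_p$, so that $\tau=0$ and $\sigma^2=\gamma_p$. Their counts are obtained by applying the filter $a$, in each direction, to the counts formed with $v_0,\dots,v_{p-1}$. In (2.1) this filter can be moved from the counts onto $\kappa$, which leaves a scheme of width $p$. ∎

## Appendix D. Derivation of results in Section 2.2

By Plancherel's theorem, $\Lambda_j/R(K)$ is the squared distance from $\xi_j^p$ to the polynomials of degree below $p$ in each variable, under the probability density proportional to $\prod_l\xi_l^{2r_l}e^{-\xi_l^2}$. The coordinates are independent, so this is the squared norm of the monic orthogonal polynomial of degree $p$ in $\xi_j$. That polynomial has the parity of $p$, so the corresponding $q_j$ has real coefficients.

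The variable $\xi_j^2$ has a gamma distribution with shape $a=r_j+\frac12$. Under this distribution the monic Laguerre polynomial of degree $k$ has squared norm $k!\,(a)_k$. We therefore obtain $k!\,(a)_k$ for $p=2k$, and $a\,k!\,(a+1)_k$ for $p=2k+1$. Together with $E\xi_j^{2p}=(a)_p$, this gives (2.7). For $p=2$ the minimiser is the constant $q_j=-a$, which yields the displayed weights.

For the variance of $\hat\theta$, apply (A.1) with $L(x-y)$ in place of $D$. The first term is $O(n^{-1}h^{2m})$, which is negligible under (2.3). The second is asymptotic to $2n^{-2}h^{-d}R(f)R(K)$. This gives (2.8).

**Proof of Proposition 1.** After a change of sign if necessary, $\widehat K(\xi)=\xi^re^{-\|\xi\|^2/2}\ge0$. The classical weights are (2.5) with $q_j=0$ and $p=1$ or $2$. For them

$$|Z|\le1,\qquad|\mu(\xi)|^2=\prod_j\Big\{\frac{\sin(\rho_j\xi_j/2)}{\rho_j\xi_j/2}\Big\}^{2p}.$$

With $\kappa_\ell=L(\delta\ell)$,

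$$\tilde L(x,y)=(2\pi)^{-d}\int\widehat K(h\omega)e^{\mathrm i\omega\cdot(x-y)}Z(u,h\omega)\overline{Z(u',h\omega)}\,d\omega.$$

It follows that $D_0\le0$.

On $\Omega$ we have $Z=\mu(1+\epsilon)$. The estimates leading to (B.5) handle the terms involving $\chi$, and (B.2) handles the integral over $\Omega_h^c$. Hence, for every $M$,

$$ED(X_1,X_2)=-(2\pi)^{-d}\int_{\Omega_h}\widehat K(h\omega)\{1-|\mu(h\omega)|^2\}|\widehat f(\omega)|^2d\omega+O(\bar\rho^p\bar\delta^sh^m+\bar\rho^Mh^{-d}).$$

The integrand is nonnegative. Restricting to a fixed ball on which $|\widehat f|\ge\frac12$ shows that the integral is at least a constant times $\bar\delta^2h^m$. Since $s\ge2$ and $\bar\rho=O(h^\varepsilon)$, the remainder is $o(\bar\delta^2h^m)$ when $M$ is large. So for some $c'>0$, eventually,

$$E(\tilde\theta-\hat\theta)=n^{-1}ED_0(X_1)+(1-n^{-1})ED(X_1,X_2)\le-c'\bar\delta^2h^m.$$

Squaring gives the result. ∎

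## References

Ballenegger, V., J.J. Cerdà, O. Lenz and C. Holm, The optimal P3M algorithm for computing electrostatic energies in periodic systems, *J. Chem. Phys.*, **128** (2008) 034109.

Barthelmé, S. and K. Usevich, Spectral properties of kernel matrices in the flat limit, *SIAM J. Matrix Anal. Appl.*, **42** (2021) 17–57.

Blu, T., P. Thévenaz and M. Unser, MOMS: maximal-order interpolation of minimal support, *IEEE Trans. Image Process.*, **10** (2001) 1069–1080.

González-Manteiga, W., C. Sánchez-Sellero and M.P. Wand, Accuracy of binned kernel functional approximations, *Comput. Statist. Data Anal.*, **22** (1996) 1–16.

Hall, P. and M.P. Wand, On the accuracy of binned kernel density estimators, *J. Multivariate Anal.*, **56** (1996) 165–184.

Hockney, R.W. and J.W. Eastwood, *Computer Simulation Using Particles* (Adam Hilger, Bristol, 1988).

Hoeffding, W., A class of statistics with asymptotically normal distribution, *Ann. Math. Statist.*, **19** (1948) 293–325.

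Holmström, L., The accuracy and the computational complexity of a multivariate binned kernel density estimator, *J. Multivariate Anal.*, **72** (2000) 264–309.

Jacob, M., Optimized least-square nonuniform fast Fourier transform, *IEEE Trans. Signal Process.*, **57** (2009) 2165–2177.

Jiang, S., J. Liang and L. Lu, Kernel design in particle mesh Ewald methods: splitting, interpolation, and upsampling, arXiv:2611.23737 (2026).

Jones, M.C. and H.W. Lotwick, On the errors involved in computing the empirical characteristic function, *J. Statist. Comput. Simulation*, **17** (1983) 133–149.

Jones, M.C. and H.W. Lotwick, Remark AS R50: a remark on Algorithm AS 176, *Appl. Statist.*, **33** (1984) 120–122.

Predescu, C., M. Bergdorf and D.E. Shaw, Midtown splines: an optimal charge assignment for electrostatics calculations, *J. Chem. Phys.*, **153** (2020) 224117.

Sheather, S.J. and M.C. Jones, A reliable data-based bandwidth selection method for kernel density estimation, *J. Roy. Statist. Soc. Ser. B*, **53** (1991) 683–690.

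Wand, M.P., Fast computation of multivariate kernel estimators, *J. Comput. Graph. Statist.*, **3** (1994) 433–445.
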